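# Zigzagging in the Active-Constraint SQP Method on Polytopes: Persistence from Dimension Six and Almost Sure Convergence under Finitely Smooth Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the feasible SQP method whose subproblem keeps only the active constraints, on a full-dimensional polytope in $R^n$, with a line search to the first stationary point or to the boundary. The matrix of the subproblem is either constant, with a $C^3$ objective, or the positive definite Hessian of a $C^4$ objective. The method may zigzag, that is, converge to a point which is not a K-T point.

We prove that this failure can survive all small perturbations of the objective if and only if $n\ge 6$. In those dimensions, every polytope carries a nonempty open set of strongly convex objectives whose zigzagging starting points have Hausdorff dimension at least $n-2$. For $n\le5$, an open dense set of objectives has no such starting point. In every dimension, after an explicit and arbitrarily small random perturbation of class $C^3$ (respectively $C^4$), these starting points almost surely have measure zero. The perturbation cannot be omitted: for $n\ge4$, some strongly convex polynomials make the method zigzag from an open set.

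**Mathematics Subject Classification:** 90C30, 90C55, 49M37

**Keywords:** SQP subproblem; Merit function; Zigzagging; Prevalence; Convergence

## 1 Introduction

Let $(CP)$ be the problem
$$\min\{f(x):x\in S\},\qquad S=\{x\in R^n\mid c_i(x)\le0,\ i=1,\dots,m\},$$
where the $c_i$ are affine and $S$ is bounded with nonempty interior. Given $x\in S$ and a symmetric positive definite matrix $B(x)$, there are two natural SQP subproblems. Their values are the merit functions
$$\phi(x,B(x))=\max_{y\in S}\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\},$$
$$\hat\phi(x,B(x))=\max_{y\in\hat S(x)}\{\langle\nabla f(x),x-y\rangle-\tfrac12\langle B(x)(y-x),y-x\rangle\},$$
where
$$\hat S(x)=\{y\mid\langle\nabla c_i,y-x\rangle\le0,\ i\in I_S(x)\},\qquad I_S(x)=\{i\mid c_i(x)=0\}.$$

These functions are studied in [1]. For convex problems with weak sharp minima, an error bound is used there to show that a feasible sequence approaches the solution set, provided that
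$$\lim_{k\to\infty}\phi(x_k,B(x_k))=0.\tag{1.1}$$
Condition (1.1) is an assumption in [1]. That paper also remarks that the second subproblem is often used, although it is the first which avoids zigzagging. We ask how often (1.1) fails when the second one is used.

Let $\hat y^*_k$ solve the second subproblem at $x_k$. The method is
$$d_k=\hat y_k^*-x_k,\qquad x_{k+1}=x_k+t_kd_k.\tag{1.2}$$
To define $t_k$, put $\bar t_k=\max\{t\mid x_k+td_k\in S\}$. Then $t_k$ is the first zero of $\langle\nabla f(x_k+td_k),d_k\rangle$ in $(0,\bar t_k]$, or $\bar t_k$ if there is none. For convex $f$ this is exact line minimization. If $d_k=0$, the sequence stays at $x_k$.

We treat two choices of the matrix together. Each has its own order of smoothness $r$ and class of objectives $\mathcal F$.

**(G)** $B(x)$ is a fixed matrix, $r=3$, and $\mathcal F=C^3(S)$.

**(N)** $B(x)=\nabla^2f(x)$, $r=4$, and $\mathcal F$ consists of the $f\in C^4(S)$ whose Hessian is positive definite on $S$.

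Case (G) is steepest feasible descent and case (N) is its Newton version. Every statement below covers both unless we say otherwise. We write $Z(f)$ for the set of starting points $x_0\in S$ for which (1.1) fails. By Lemma 3.1, these are exactly the points from which the method converges to a point that is not a K-T point.

Zigzagging, also called jamming, has been a concern since Zoutendijk [2]. Wolfe [3] showed that it occurs for the convex function $\frac43(x_1^2-x_1x_2+x_2^2)^{3/4}-x_3$ on the nonnegative orthant. The gradient of that function is not Lipschitz. The usual response has been to modify the method; see [2, 4, 5] and, more recently, [6]. Langlois, Onwunta and Darbon [7] analyze infinite runs of blocked steps in a related scheme for convex quadratic programs. Asl and Overton [8] give a failure of the gradient method that is stable in the starting point, but their objective is nonsmooth. We know of no published result deciding whether the zigzagging of (1.2) on smooth problems survives a perturbation of the data, or whether it has positive probability.

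Our results hold for every polytope $S$ as above.

1. If $n\ge6$, then $Z(f)$ has Hausdorff dimension at least $n-2$ for all $f$ in a nonempty $C^r$-open set of strongly convex functions (Theorem 4.1). If $n\le5$, then $Z(f)=\emptyset$ on an open dense subset of $\mathcal F$ (Theorem 5.1).
2. For every $n$, every $f\in\mathcal F$ and every $x_0$, condition (1.1) holds almost surely after a small explicit random $C^r$ perturbation of $f$ (Theorem 5.3). Hence $Z(f)$ has measure zero for almost every $f\in\mathcal F$, in the sense of prevalence [9].
3. If $n\ge4$, then $Z(f)$ has interior points for some polynomial that is strongly convex on $S$ (Theorem 4.2). So a random starting point alone is not enough. If $n\le3$, then $Z(f)=\emptyset$ for every analytic $f\in\mathcal F$ (Theorem 5.2).

The first result is in the spirit of Kupka's theorem [10] on the ubiquity of chattering in optimal control, although our oscillation comes from discretization. The proof of the second borrows the idea of local nondeterminism from probability theory [11]. Its perturbation is only finitely smooth, and we do not settle the same question for $C^\infty$ or polynomial perturbations when $n\ge6$.

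Section 2 fixes the notation, and Section 3 finds the conditions that the limit of a zigzagging sequence must satisfy. Section 4 constructs persistent zigzagging. Section 5 contains the convergence theorems.

## 2 Definitions and Symbols

The space $C^r(S)$ has its usual norm, and $\mathcal F$ is open in it. The eigenvalues of $B(x)$, $x\in S$, lie in an interval $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$. We write $P(x|A)$ for the projection onto a closed convex set $A$, and $A^0$ for the polar cone. The letters $c,C$ denote positive constants which may change from line to line.

Put $I_k=I_S(x_k)$. Step $k$ is *blocked* if $t_k=\bar t_k$. In that case $I_{k+1}\setminus I_k\neq\emptyset$.

The function $x\mapsto\phi(x,B(x))$ is continuous and nonnegative on $S$. By [1, Sections 1 and 3], it vanishes exactly at the K-T points, and
$$\phi(x_k,B(x_k))\le\hat\phi(x_k,B(x_k))=\tfrac12\langle B(x_k)d_k,d_k\rangle=-\tfrac12\langle\nabla f(x_k),d_k\rangle.\tag{2.1}$$

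A *type* is a pair $(E,J)$ of disjoint sets of constraint indices. It determines
$$L=\{d\mid\langle\nabla c_i,d\rangle=0,\ i\in E\},\qquad L_0=\{d\in L\mid\langle\nabla c_i,d\rangle=0,\ i\in J\},$$
$$W=L\cap L_0^\perp,\qquad F=\{x\in S\mid c_i(x)=0,\ i\in E\cup J\}.$$
Let $\pi$ be the orthogonal projection onto $W$. For $x\in S$ define
$$X(x)=\operatorname*{argmin}_{d\in L}\{\langle\nabla f(x),d\rangle+\tfrac12\langle B(x)d,d\rangle\},\qquad\Theta(x)=\pi X'(x)X(x).$$
In both (G) and (N), the field $X$ is $C^2$ and $\Theta$ is $C^1$. A point $p$ is *degenerate* for the type if
$$\dim W\ge2,\qquad p\in F,\qquad\pi X(p)=0,\qquad\Theta(p)=0.$$

A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates. Its complement is called *prevalent*. Countable unions of shy sets are shy, and shy sets have empty interior [9].

We also use the Poincaré–Miranda theorem [12]. Suppose two functions are continuous on a rectangle, the first has opposite signs on one pair of opposite sides, and the second has opposite signs on the other pair. Then they have a common zero.

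## 3 Properties of Zigzagging Sequences

**Lemma 3.1.** *Let $f\in\mathcal F$. There is $\gamma>0$ such that $t_k\ge\min\{\gamma,\bar t_k\}$ whenever $d_k\ne0$. If $x_0\in Z(f)$, then $x_k$ converges to a point $p$ which is not a K-T point, $\inf\|d_k\|>0$, $\sum t_k<\infty$, and all but finitely many steps are blocked.*

**Proof.** By (2.1), the $d_k$ are bounded. If $\Lambda>0$ is a Lipschitz constant of $\nabla f$, then
$$\langle\nabla f(x_k+td_k),d_k\rangle\le(\Lambda t-\lambda_{\min})\|d_k\|^2.$$
This gives the first claim with $\gamma=\lambda_{\min}/\Lambda$, and also
$$f(x_k)-f(x_{k+1})\ge\tfrac12\lambda_{\min}\min\{t_k,\gamma\}\|d_k\|^2.$$

If (1.1) fails, some cluster point $p$ has $\phi(p,B(p))>0$. By (2.1), $\|d_k\|\ge c$ whenever $x_k$ lies in a small ball $U$ about $p$. Hence $\sum_{x_k\in U}t_k<\infty$, so the steps starting in $U$ have finite total length. Since $p$ is a cluster point, the sequence eventually stays in $U$ and converges to $p$. The other claims follow. □

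For the next two results, fix $x_0\in Z(f)$ with limit $p$, and put $\tau_k=\sum_{j\ge k}t_j$. The *type of the sequence* is $(E,J)$, where $E$ contains the constraints that are active for all large $k$, and $J$ those that change status infinitely often. The remaining constraints are eventually inactive, and $p\in F$.

**Lemma 3.2.** *Put $y_k=\pi X(x_k)$. For large $k$ we have $y_k\ne0$ and $\|d_k-X(x_k)\|\le C\|y_k\|$. The sequence $y_k/\|y_k\|$ does not converge.*

**Proof.** The map $\pi$ identifies $W$ with $L/L_0$, so the claims are invariant under linear changes of variables. We may therefore assume that $B(p)$ is the identity. Take $k$ large and put
$$T_k=\{e\in W\mid\langle\nabla c_i,e\rangle\le0,\ i\in J\cap I_k\},\qquad H_k=\operatorname{cone}\{\pi\nabla c_i\mid i\in J\cap I_k\cap I_{k+1}\}.$$
Then $H_k\subseteq T_k^0\cap T_{k+1}^0$, and $H_k$ is orthogonal to $d_k$.

Since $d_k\in L$, it is the point of $L_0\oplus T_k$ nearest to $X(x_k)$ in the norm given by $B(x_k)$. Comparison with $X(x_k)-y_k\in L_0$ gives $\|d_k-X(x_k)\|\le C\|y_k\|$. The step is blocked, so $e_k=\pi d_k\ne0$, and hence $y_k\neq0$.

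The optimality conditions say that the orthogonal projection $n_k$ of $B(x_k)(X(x_k)-d_k)$ onto $L$ lies in $H_k$. Consequently $e_k=P(e_k+n_k|T_k)$. As $B(x_k)$ tends to the identity, we also have $e_k+n_k=y_k+o(\|y_k\|)$.

Suppose that $y_k/\|y_k\|\to b$, and put $v_k=P(b|T_k)$. Then
$$e_k/\|y_k\|-v_k\to0,\qquad n_k/\|y_k\|-(b-v_k)\to0.$$
Only finitely many vectors $v_k$ and closed cones $H_k$ occur. Hence, for large $k$,
$$b-v_k\in H_k\subseteq T_{k+1}^0.$$
But $b-v_{k+1}$ is the unique point of $T^0_{k+1}$ nearest to $b$. So either $v_{k+1}=v_k$ or $\|v_{k+1}\|<\|v_k\|$, and $v_k$ is eventually equal to some $v$.

For each $i\in J$, the number $\langle\nabla c_i,e_k\rangle=\langle\nabla c_i,d_k\rangle$ takes both signs infinitely often. Therefore $\langle\nabla c_i,v\rangle=0$, and $v\in W\cap L_0=\{0\}$. It follows that $b\in H_k$ and $\langle b,d_k\rangle=0$ for all $k$ from some $k_0$ on.

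Write $b=\sum_{i\in I'}\lambda_i\pi\nabla c_i$ with $\lambda_i>0$ and $\emptyset\ne I'\subseteq J\cap I_{k_0}$. Then $\sum_{i\in I'}\lambda_ic_i(x_k)=0$ for all $k\ge k_0$. The constraints in $I'$ thus remain active forever, which contradicts $I'\subseteq J$. □

**Theorem 3.1.** *The limit $p$ is degenerate for the type of the sequence, and $X(p)\ne0$. If $\Gamma_k$ is the polygonal path from $x_0$ to $x_k$, then for large $k$,*
$$\|p-x_k-\tau_kd_k\|\le C\tau_k^2,\qquad\operatorname{dist}(p,\Gamma_k)\ge c\tau_k.\tag{3.1}$$

**Proof.** If $\pi X(p)\ne0$, the direction of $y_k$ converges. So Lemma 3.2 gives $\pi X(p)=0$. Since $\|x_k-p\|\le C\tau_k$, we obtain $y_k=O(\tau_k)$ and
$$d_k=X(p)+O(\tau_k),\qquad p-x_k=\tau_kX(p)+O(\tau_k^2).$$
This proves $X(p)\ne0$ and the first estimate in (3.1). It also gives $y_k=-\tau_k\Theta(p)+O(\tau_k^2)$, so $\Theta(p)=0$ by Lemma 3.2 again.

We have $W\ne\{0\}$ because $y_k\neq0$. Suppose that $\dim W=1$. On $p+L$, the functions $c_i$, $i\in J$, are then nonzero multiples of one affine function. A blocked step makes all of them active, so the next step cannot be blocked. This contradicts Lemma 3.1.

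For large $j$, each point of $[x_j,x_{j+1}]$ has the form $p-s(X(p)+O(\tau_j))$ with $s\ge\tau_{j+1}$. The finitely many earlier segments stay away from $p$, because $f>f(p)$ on them. This proves the second estimate. □

For convex quadratic programs, a counterpart of the condition $\pi X(p)=0$ appears in [7]. Both conditions at $p$ are needed below, together with their dependence on $f$.

**Lemma 3.3.** *Fix a type and $x\in S$. The vector $X(x)$ depends only on the derivatives of $f$ at $x$ of order at most $r-2$, and it is a surjective linear function of $\nabla f(x)$ with values in $L$. When these derivatives are fixed, $\Theta(x)$ is an affine function of $D^{r-1}f(x)$. If $X(x)\ne0$, its linear part maps onto $W$ and has a right inverse of norm at most $C\|X(x)\|^{2-r}$, where $C$ depends only on $n$ and $\lambda_{\max}$.*

**Proof.** Let the columns of $N$ be a basis of $L$, and put $A=N(N^TB(x)N)^{-1}N^T$. Then $X=-A\nabla f$, and $AB(x)d=d$ for $d\in L$. Differentiation gives
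$$X'X=-A\,D^2f[X]\ \text{ in case (G)},\qquad X'X=-X-A\,D^3f[X,X]\ \text{ in case (N)}.$$
Any vector $g$ can be obtained by contracting a symmetric tensor of order $r-1$ with $r-2$ copies of $X$, and the tensor can be chosen with norm at most $C\|g\|\|X\|^{2-r}$. Apply this to $g=-B(x)d$ with $d\in W$. □

## 4 Persistence of Zigzagging

The construction rests on a simple model. The flow $\dot\tau=-1$, $\dot u=-2\tau$ conserves $u-\tau^2$, but a straight step of length $t$ lowers this quantity by $t^2$. Write $u=(1+\rho)\tau^2$, and let two slacks change at the rates $\tau^2(\rho-a_1)$ and $\tau^2(a_2-\rho)$. Alternating long and short steps make $\rho$ oscillate, and the two constraints are then released and hit in turn. With $s=t/\tau$, one step is described by
$$\Phi_a(\rho,s)=(\rho',s'),\qquad\rho'=\frac{\rho-s^2}{(1-s)^2},\qquad s'=\frac{s}{(1-s)^3}\cdot\frac{\rho-a}{a-\rho'}.$$

Call $(a_1,a_2)$ *admissible* if there are points $z_i=(\rho_i,s_i)$, $i=1,2$, such that
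$$0<s_i<1,\qquad0<\rho_2<a_i<\rho_1,\qquad\Phi_{a_1}(z_1)=z_2,\qquad\Phi_{a_2}(z_2)=z_1,$$
and the derivative of $\Phi_{a_2}\circ\Phi_{a_1}$ at $z_1$ has spectral radius less than one.

**Lemma 4.1.** *The set of admissible pairs is open and nonempty.*

**Proof.** Openness follows from the implicit function theorem. For existence, we find a cycle whose derivative is nilpotent.

Let $0<\mu\le\frac14$ and $\frac32\le\theta\le\frac53$, and put
$$\nu=\frac{1+\theta\mu}{\theta-\mu}\in\Big[\frac35,\frac{11}{10}\Big].$$
With $\mu_1=\mu$, $\mu_2=\nu$ and $j=3-i$, define
$$s_i=\frac{1-\mu\nu}{1+\mu_i},\qquad q_i=1-s_i=\frac{\mu_i(1+\mu_j)}{1+\mu_i},\qquad\rho_i=\frac{1-\mu\nu}{1+\mu\nu}\cdot\frac{1+\mu_i^2}{(1+\mu_i)^2},$$
$$\beta_i=\mu_iq_i^2,\qquad a_i=\frac{\rho_i+\beta_i\rho_j}{1+\beta_i}.$$
Substitution gives $\rho_i=s_i^2+q_i^2\rho_j$ and $s_j=s_i\beta_i/q_i^3$. Hence $\Phi_{a_i}(z_i)=z_j$. The required inequalities hold because
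$$\Delta:=\rho_1-\rho_2=\frac{2(1-\mu\nu)^2(\nu-\mu)}{(1+\mu\nu)(1+\mu)^2(1+\nu)^2}>0.$$

In the tangent coordinates $\xi=d\rho/\Delta$ and $\eta=ds/s$, the derivative of $\Phi_{a_i}$ at $z_i$ is
$$\xi'=q_i^{-2}(\xi-h_i\eta),\qquad\eta'=\kappa_i\eta+(-1)^{i-1}(1+\beta_i)(\xi/\beta_i+\xi').\tag{4.1}$$
Here $\kappa_i=(3-2q_i)/q_i$ and $h_i=2s_i(s_i-\rho_i)/(q_i\Delta)$. Using $\theta=(1+\mu\nu)/(\nu-\mu)$, we find
$$h_1=(1+\nu)(\theta+1),\qquad h_2=(1+\mu)(\theta-1).$$
Put $Y=(1+\beta_2)(1+1/\nu)$ and
$$R_1=\nu(1+\mu)\big[\kappa_2-h_2(1+1/\beta_2)\big]=3+\nu-2\mu\nu-(\theta-1)\big[\nu(1+\mu)^2+(1+1/\nu)^2\big],$$
$$R_2=(1+h_1Y)(1/h_2-1-\beta_1)-(1+\beta_1)/\mu+q_1(3-2q_1)Y.$$

If $R_1=0$, then (4.1) with $i=2$ gives $\eta'=-Y\xi'$. The range of the composed derivative then lies on the line through $(1,-Y)$. Applying (4.1) with $i=1$ and then $i=2$ shows that this vector is multiplied by $h_2R_2/(\mu\nu)^2$. It therefore suffices to find a common zero of $R_1$ and $R_2$. We check the four sides of a rectangle in the $(\mu,\theta)$ plane.

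For $\theta=\frac32$ and $0<\mu\le\frac14$,
$$2(3-2\mu)(2+3\mu)^2R_1=5+176\mu-135\mu^2-439\mu^3-216\mu^4-27\mu^5>0.$$

For $\theta=\frac53$ and $0<\mu\le\frac14$,
$$3(5-3\mu)(3+5\mu)^2R_1=-208+1036\mu-712\mu^2-3046\mu^3-1700\mu^4-250\mu^5<0.$$
Indeed, the first two terms have a negative sum when $\mu\le\frac15$. Otherwise the first four have sum at most $51-28-24<0$.

As $\mu\to0$, we have $R_2\to-\infty$ uniformly in $\theta$, since only the term $-(1+\beta_1)/\mu$ is unbounded.

For $\mu=\frac14$ we have $1\le\nu\le1.1$. This gives
$$0.4\le q_1\le0.42,\quad\beta_1\le0.045,\quad\beta_2\ge0.39,\quad Y\ge2.65,\quad h_1\ge5,\quad h_2\le5/6.$$
Therefore
$$R_2\ge14.25\cdot0.155-4.18+0.88\cdot2.65>0.$$

The Poincaré–Miranda theorem on $[\mu_0,\frac14]\times[\frac32,\frac53]$, with $\mu_0>0$ small, completes the proof. □

We now transfer the cycle to the method. Let $p_0$ lie in the relative interior of a face $F$ of $S$ of dimension $n-2$, with direction space $L_0$. Near $p_0$, the set $S$ is given by $\ell_i(x-p_0)\ge0$, $i=1,2$, for two independent linear forms vanishing on $L_0$. Choose $b_1,b_2\in W=L_0^\perp$ with $\ell_ib_j=\delta_{ij}$.

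In this section $X=-B^{-1}\nabla f$. On $F$ put
$$X_1=X'X,\qquad X_2=X'X_1,\qquad\Psi=(\ell_1X,\ell_2X,\ell_1X_1,\ell_2X_1).$$
We call $p_0$ a *zigzag point* if, at $p_0$, we have $\Psi=0$ and $\ell_1X_2>0>\ell_2X_2$, and the numbers
$$a_i=-1-\frac{\ell_iX''[X,X]}{\ell_iX_2}\qquad(i=1,2)\tag{4.2}$$
form an admissible pair.

**Lemma 4.2.** *Let $p_0$ be a zigzag point of $f\in\mathcal F$, and let $D\subseteq F$ be a $C^1$ submanifold through $p_0$ on which $\Psi=0$. Then some projection of $Z(f)$ onto an affine subspace of dimension $4+\dim D$ has interior points.*

**Proof.** Rescale the $\ell_i$, and the $b_i$ accordingly, so that $\ell_1X_2=2=-\ell_2X_2$ at $p_0$. At that point,
$$\Psi'X=(0,0,-2a_1,2a_2),\qquad\Psi'X_1=(2,-2,*,*).$$
Thus $X(p_0)$ and $X_1(p_0)$ are independent modulo the tangent space $V'$ of $D$. Choose a complement $V=V'\oplus V''$ of their span in $L_0$. For $p\in D$ near $p_0$, introduce *$p$-coordinates* $(\tau,\rho,w_1,w_2,v)$, with $\tau>0$ and $v\in V$, by
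$$x=p-\tau X(p)+\tfrac12(1+\rho)\tau^2X_1(p)+w_1b_1+w_2b_2+v.$$

*Step 1: an auxiliary iteration.* By admissibility, there are small compact neighborhoods $U_i$ of $z_i$ with $\Phi_{a_i}(U_i)\subset\operatorname{int}U_j$, where $j=3-i$. To see this, take for $U_1$ a ball in a norm for which $\Phi_{a_2}\circ\Phi_{a_1}$ contracts, and for $U_2$ a thin neighborhood of $\Phi_{a_1}(U_1)$.

Say that $x$ is in *phase $i$* if
$$0\le w_i\le\tau^4\quad\text{and}\quad(\rho,s)\in U_i,\quad\text{where } s=\frac{w_j}{\tau^3|\rho-a_j|}.$$
Let $\tilde X(x)$ be the value of $X$ at the point obtained from $x$ by projecting $v$ onto the ball $\|v\|\le\tau^{5/2}$.

In what follows, $o(1)$ is uniformly small when $\tau$ and $\|p-p_0\|$ are small. In either phase, Taylor's formula at $p$ gives
$$\tilde X(x)=X-\tau X_1+\tfrac12\tau^2\big((1+\rho)X_2+X''[X,X]\big)+o(1)\tau^2,$$
with the right side evaluated at $p$. Since $\Psi(p)=0$,
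$$\ell_1\tilde X=\tau^2(\rho-a_1+o(1)),\qquad\ell_2\tilde X=\tau^2(a_2-\rho+o(1)).$$

In phase $i$ we therefore have $\ell_i\tilde X>0>\ell_j\tilde X$. Move along $\tilde X(x)$ until $w_j$ vanishes. The step length is $t=(s+o(1))\tau$, and the new coordinates satisfy
$$\tau'=\tau-t+O(\tau^3),\qquad(1+\rho')\tau'^2=(1+\rho)\tau^2-2t\tau+O(\tau^3),$$
$$w_i'=(s|\rho-a_i|+o(1))\tau^3,\qquad w_j'=0,\qquad\|v'-v\|\le C\tau^3.$$
Hence $(\rho',s')=\Phi_{a_i}(\rho,s)+o(1)$, and the new point is in phase $j$.

Starting from a point $x_0$ in phase 1 with small $\tau$, the iteration thus continues forever, and $\tau$ decreases geometrically. The coordinate $v$ converges, uniformly in $(x_0,p)$, to a continuous function $v_\infty(x_0,p)$. At every iterate,
$$\|v-v_\infty\|\le C_0\tau^3,\tag{4.3}$$
where $C_0>0$ does not depend on $x_0$ or $p$.

Suppose that $v_\infty=0$. Then (4.3) shows that $\tilde X=X$ at every iterate and that the iterates converge to $p$. Each $X(x_k)$ is a feasible direction, so it equals $d_k$. Each step has length $\bar t_k<\gamma$, so it equals $t_k$ by Lemma 3.1. The auxiliary sequence is therefore the sequence (1.2). Since $X(p)$ is a feasible descent direction at $p$, we conclude that $x_0\in Z(f)$.

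*Step 2: solving $v_\infty=0$.* Parametrize $D$ by $p(h)=p_0+h+o(\|h\|)$, $h\in V'$. Let
$$\Pi=p_0+\operatorname{span}\{X(p_0),X_1(p_0),b_1,b_2\}+V'.$$
Fix an open neighborhood $U$ of $z_1$ with closure in $\operatorname{int}U_1$. For small $\epsilon>0$, let $O$ be the nonempty open subset of $\Pi$ given in $p_0$-coordinates by
$$\epsilon<\tau<2\epsilon,\qquad0<w_1<\epsilon^4/2,\qquad(\rho,s)\in U,\qquad\|v\|<\epsilon^3.$$

Fix $x\in O$, with last coordinate $v\in V'$. For $\zeta=\zeta'+\zeta''\in V'\oplus V''$ with $\|\zeta\|\le9C_0\epsilon^3$, put
$$x_0=x+\zeta'',\qquad p=p(v-\zeta').$$
Then $x_0-p=(x-p_0-v)+\zeta+o(\epsilon^3)$. Also, $X(p)$ and $X_1(p)$ differ by $O(\epsilon^3)$ from their values at $p_0$. So in $p$-coordinates, $x_0$ has the same $w_1,w_2$ as $x$, and its other coordinates are
$$\tau+o(\epsilon^3),\qquad\rho+o(1),\qquad\zeta+o(\epsilon^3).$$
In particular $x_0$ is in phase 1, and (4.3) gives $\|\zeta-v_\infty\|\le9C_0\epsilon^3$.

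By Brouwer's theorem, the map $\zeta\mapsto\zeta-v_\infty$ has a fixed point. There $v_\infty=0$, so $x+\zeta''\in Z(f)$. The projection of $Z(f)$ onto $\Pi$ along $V''$ thus contains $O$. □

**Lemma 4.3.** *Let $p_0$ be as above. In each of the following two cases there is a polynomial, strongly convex on $S$, which has $p_0$ as a zigzag point and the stated property.*

1) *For $n\ge6$: the derivative $\Psi'(p_0)$ has rank four.*

2) *For $n\ge4$: the map $\Psi$ vanishes on a submanifold of $F$ of dimension $n-4$ through $p_0$.*

*The degree is three in case (G) and six in case (N).*

**Proof.** Fix an admissible pair $(a_1,a_2)$. After an affine change of variables, $p_0=0$ and, in case (G), $B$ is the identity. Write $x=(u,v,w)$, where $(u_1,u_2,v_1,\dots,v_{n-4})$ are orthonormal coordinates on $L_0$ and $w\in W$. Let $e_1,e_2$ be the unit vectors for $u_1,u_2$.

Take $\sigma=1$ for 1) and $\sigma=0$ for 2), and put
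$$G=\big(u_2-(1+a_1)u_1^2+\sigma(v_1+u_1v_2)\big)b_1+\big((1+a_2)u_1^2-u_2\big)b_2.$$

*Case (G).* Let
$$f=u_1+2u_1u_2-\langle w,G\rangle+\tfrac K2\|x\|^2.\tag{4.4}$$
This is strongly convex on $S$ for large $K$. For every $K$, at the origin,
$$X=-e_1,\qquad X_1=Ke_1+2e_2,\qquad\ell_1X_2=2=-\ell_2X_2,$$
and (4.2) returns the chosen $a_i$. So the origin is a zigzag point.

If $\sigma=0$, the variables $v$ separate, and $\Psi$ vanishes where $u=0$ and $w=0$.

If $\sigma=1$, let $h=(u,v)\in L_0$. The first two components of $\Psi'(0)h$ are $u_2+v_1$ and $-u_2$. When these vanish, the other two are $2a_1u_1-v_2$ and $-2a_2u_1$. Hence the kernel has codimension four.

*Case (N).* The definition of a zigzag point and the matrix $\Psi'(0)$ involve only
$$X(0),\qquad X'(0),\qquad\ell_iX''(0)[e_1,h]\quad(h\in L_0).$$
We make these data for the Newton field agree with those for the negative gradient of (4.4) with $K=1$. Let $G^1$ be the linear part of $G$, let $Q:L_0\to W$ be linear, and put
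$$f=u_1+\tfrac12\|x\|^2-u_1^2u_2+u_1\langle w,G^1\rangle+u_1^2\langle w,Q(u,v)\rangle+K'\|x\|^6.$$

Then $X(0)=-e_1$. Differentiating $\nabla^2f\,X=-\nabla f$ once gives $X'(0)h=-h+D^3f(0)[e_1,h]$, which is the required value.

Differentiating twice shows that $X''(0)[e_1,h]$ equals $D^4f(0)[e_1,e_1,h]$ plus a term that is linear in $h$ and independent of $Q$ and $K'$. The $W$-component of $D^4f(0)[e_1,e_1,h]$ is $2Qh+4\langle e_1,h\rangle Qe_1$. Every linear map $L_0\to W$ has this form, so $Q$ can be chosen as required.

The least eigenvalue of $\nabla^2f(x)$ is at least $1-C\|x\|-C\|x\|^2+6K'\|x\|^4$, which exceeds $\frac12$ for large $K'$. This proves 1). For 2), perform the construction in the four variables $(u,w)$ and add $\frac12\|v\|^2$. □

**Theorem 4.1.** *If $n\ge6$, there is a nonempty open subset of $C^r(S)$, consisting of strongly convex functions, on which $Z(f)$ has Hausdorff dimension at least $n-2$.*

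**Proof.** Let $f$ be $C^r$-close to the polynomial in Lemma 4.3, part 1). Then $f$ is strongly convex, its field $X$ is $C^2$-close to the original one, and its map $\Psi$ is $C^1$-close. By the implicit function theorem, $\Psi$ has a zero $p$ near $p_0$, and its zero set near $p$ is a $C^1$ manifold of dimension $n-6$.

The signs of $\ell_iX_2$ persist, and the numbers (4.2) remain admissible by Lemma 4.1. Hence $p$ is a zigzag point. Lemma 4.2 now gives the result, since projections do not increase Hausdorff dimension. □

**Theorem 4.2.** *If $n\ge4$, there is a polynomial $f$, strongly convex on $S$, for which $Z(f)$ contains a nonempty open subset of $R^n$. Its degree is three in case (G) and six in case (N).*

**Proof.** Apply Lemma 4.2 to part 2) of Lemma 4.3. Here $4+\dim D=n$, so the projection is the identity. □

**Remark 4.1.** These sequences take only short blocked steps. Both theorems therefore also hold for Armijo's rule started at $\min\{1,\bar t_k\}$.

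**Remark 4.2.** Weak sharp minima, the hypothesis of [1], do not prevent zigzagging. Take (4.4) with $n=4$, $\ell_ix=w_i$ and $K$ large, on the box
$$|u_1|\le\epsilon,\qquad|u_2|\le\epsilon^3,\qquad0\le w_i\le\epsilon^3.$$
For small $\epsilon$, the gradient at the vertex $(-\epsilon,\epsilon^3,0,\epsilon^3)$ has the strict signs $(+,-,+,-)$. That vertex is a sharp minimum, yet an open set of starting points converges to the origin.

## 5 Convergence

We first show that the dimensions in Theorems 4.1 and 4.2 cannot be lowered.

**Theorem 5.1.** *Let $n\le5$ and $f\in\mathcal F$. For Lebesgue almost every polynomial $q$ of degree at most $r-1$ with $f+q\in\mathcal F$, we have $Z(f+q)=\emptyset$. Moreover, $Z$ is empty on an open dense subset of $\mathcal F$.*

**Proof.** Fix a type with $\dim W\ge2$. Consider the jets of order $r-1$, with positive definite Hessian in case (N). By Lemma 3.3, the jets satisfying $\pi X=\Theta=0$ form two smooth submanifolds. The one with $X=0$ has codimension $\dim L$. The one with $X\ne0$ has codimension $2\dim W\ge4$. Both codimensions exceed $\dim F$, because
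$$\dim F\le\dim L-\dim W\le3.$$

To a point $x\in F$ and such a jet, assign the polynomial $q$ for which $f+q$ has that jet at $x$. This map is $C^1$, and its domain has smaller dimension than the space of polynomials. Its image therefore has measure zero.

There are finitely many types, so for almost every $q$ the function $f+q$ has no degenerate point. Theorem 3.1 then gives $Z(f+q)=\emptyset$. Having no degenerate point is an open condition on the objective, because each $F$ is compact. □

**Theorem 5.2.** *If $n\le3$ and $f\in\mathcal F$ is analytic on a neighborhood of $S$, then $Z(f)=\emptyset$.*

**Proof.** Suppose that $x_0\in Z(f)$. By Theorem 3.1, $n=3$ and $L_0$ is spanned by $X(p)$. Write $x_k=p-u_kX(p)+w_k$ with $w_k\in W$, so that $u_k/\tau_k\to1$. Put
$$g(u)=\pi X(p-uX(p)),\qquad M_k=\sup_{j\ge k}\|y_j\|.$$
Lemma 3.2 gives $\|w_k\|\le C\tau_kM_k$, and so $y_k=g(u_k)+O(\tau_kM_k)$. It follows that $M_k\le2\sup_{j\ge k}\|g(u_j)\|$ for large $k$.

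As $y_k\ne0$, the analytic function $g$ is not identically zero. Thus $g(u)=u^l(b+o(1))$ for some integer $l$ and some $b\ne0$. Then $y_k=\tau_k^l(b+o(1))$, which contradicts Lemma 3.2. □

For $n\ge6$, Theorem 4.1 shows that a small perturbation need not empty $Z(f)$. We show that it can still make $Z(f)$ negligible. By (3.1), a zigzagging sequence must aim at its limit with an error of order $\tau_k^2$. But the method has not yet used the objective near that limit.

Fix a $C^\infty$ function $\chi$ which equals one on $[-1,1]^n$ and is supported in $[-2,2]^n$. For $j\ge1$ and $\alpha\in\mathbb Z^n$, let $q_{j\alpha}$ be a polynomial of degree at most $r-1$. Let all coefficients of all these polynomials be independent and uniform on $[-1,1]$. Define
$$\omega(x)=\sum_{j\ge1}\ \sum_{\alpha\in\mathbb Z^n}2^{-j(r+1/4)}\,(\chi q_{j\alpha})(2^jx-\alpha).\tag{5.1}$$
The supports at each level have bounded overlap, so level $j$ has $C^r$ norm at most $C2^{-j/4}$. Only finitely many terms of each level meet $S$. Hence $\omega$ takes its values in a fixed compact subset of $C^r(S)$.

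**Theorem 5.3.** *Let $n$ be arbitrary, $f\in\mathcal F$, $x_0\in S$ and $\epsilon>0$. In case (N), assume that $\epsilon$ is so small that the Hessians of all possible functions $f+\epsilon\omega$ are uniformly positive definite on $S$. Then, with probability one, the method applied to $f+\epsilon\omega$ from $x_0$ satisfies (1.1), and all its cluster points are K-T points of the perturbed problem.*

**Proof.** All quantities below refer to $f+\epsilon\omega$. The iterates are Borel functions of the objective and the starting point. There are deterministic bounds for $\lambda_{\max}$, for $\|d_k\|$, and for the Lipschitz constants of $X$ and $\Theta$.

Fix a type with $\dim W\ge2$ and an integer $M\ge1$. Let $\Omega$ be the event that the sequence zigzags with this type, that $\|X(p)\|\ge2/M$, and that
$$\|p-x_k-\tau_kd_k\|\le M\tau_k^2,\qquad\operatorname{dist}(p,\Gamma_k)\ge\tau_k/M\qquad\text{for all }k\ge M.$$
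By Theorem 3.1, countably many such events cover the event $x_0\in Z(f+\epsilon\omega)$. It suffices to prove $\Pr(\Omega)=0$. The constants below may depend on $f,\epsilon,M$, but not on $k$, $j$ or $l$.

*Step 1: one test point.* Fix integers $k,l\ge0$ and $j\ge1$. Put
$$\delta=2^{-j},\qquad z=P(x_k+l\delta^2d_k\,|\,S).$$
For a constant $C_1$, to be chosen in Step 2, let $\Omega_{kjl}$ be the event
$$\operatorname{dist}(z,\Gamma_k)>4\sqrt n\,\delta,\qquad\|X(z)\|\ge1/M,\qquad\|\Theta(z)\|\le C_1\delta^2.$$
We claim that
$$\Pr(\Omega_{kjl})\le C\delta^{3/2}.\tag{5.2}$$

For $\alpha\in\mathbb Z^n$, let $A_\alpha$ be the event that $z\in\delta(\alpha+[0,1)^n)$ and $\Gamma_k$ misses the cube $\delta(\alpha+[-2,2]^n)$. These events are disjoint, and they cover $\Omega_{kjl}$.

Fix $\alpha$ and all the polynomials except $q_{j\alpha}$. The quantities $d_0,t_0,\dots,t_{k-1},d_k$ are determined by the derivatives of the objective along $\Gamma_k$. Changing $q_{j\alpha}$ changes the objective only in the cube just mentioned. So if $A_\alpha$ occurs for one value of $q_{j\alpha}$, it occurs for all values, with the same point $z$.

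Assume that this is the case, and expand $q_{j\alpha}$ about $z/\delta-\alpha$. This change of coefficients is linear and bounded, with determinant one. The new coefficients therefore have a bounded density supported in a fixed box.

Since $\chi=1$ near $z/\delta-\alpha$, the new coefficients of order at most $r-2$ determine $X(z)$ and $B(z)$. Those of order $r-1$ enter $D^{r-1}(f+\epsilon\omega)(z)$ with the factor $\epsilon\delta^{5/4}$. Fix the former, with $\|X(z)\|\ge1/M$. By Lemma 3.3, the values of the latter in the box for which $\|\Theta(z)\|\le C_1\delta^2$ have Lebesgue measure at most
$$C\big(\delta^2/\delta^{5/4}\big)^{\dim W}\le C\delta^{3/2}.$$
Fubini's theorem gives $\Pr(\Omega_{kjl}\cap A_\alpha)\le C\delta^{3/2}\Pr(A_\alpha)$. Summing over $\alpha$ proves (5.2).

*Step 2: covering the possible limits.* Let $k\ge M$ and let $\eta>0$ be small. Suppose that $\Omega$ occurs and $\tau_k\le\eta$. Choose $\delta=2^{-j}$ and $l$ so that
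$$8\sqrt nM\delta\le\tau_k<16\sqrt nM\delta,\qquad l=\lfloor\tau_k/\delta^2\rfloor\le C/\delta.$$
Since $p\in S$ and projection is nonexpansive, the corresponding test point satisfies
$$\|z-p\|\le M\tau_k^2+\delta^2\|d_k\|\le C\delta^2.$$

We know that $\operatorname{dist}(p,\Gamma_k)\ge8\sqrt n\,\delta$, $\|X(p)\|\ge2/M$ and $\Theta(p)=0$. Hence $\Omega_{kjl}$ occurs, for a suitable deterministic $C_1$ and all $\eta$ below a deterministic threshold. By (5.2),
$$\Pr(\Omega\cap\{\tau_k\le\eta\})\le\sum_{j:\,2^{-j}\le\eta}C\,2^{j}\,2^{-3j/2}\le C\eta^{1/2}.$$

The bound does not depend on $k$, and $\tau_k\downarrow0$ on $\Omega$. Letting $k\to\infty$ gives $\Pr(\Omega)\le C\eta^{1/2}$. Since $\eta$ can be arbitrarily small, $\Pr(\Omega)=0$. □

**Corollary 5.1.** *In every dimension, the set of $f\in\mathcal F$ for which $Z(f)$ has positive Lebesgue measure is shy in $C^r(S)$. For each $x_0\in S$, so is the set of $f\in\mathcal F$ with $x_0\in Z(f)$. In particular, $\{(f,x_0)\mid x_0\in Z(f)\}$ has empty interior in $\mathcal F\times S$.*

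**Proof.** By Theorem 5.3 and Fubini's theorem, $Z(f+\epsilon\omega)$ almost surely has measure zero. In case (G), the law of $\omega$ therefore vanishes on every translate of both sets.

In case (N), intersect each set with the functions whose Hessian has all eigenvalues at least $1/M$ on $S$. Choose $\epsilon$ so that $\|\epsilon\nabla^2\omega\|\le1/(4M)$ always. Let $f\in C^4(S)$. If $f+\epsilon\omega$ lies in the intersection for one outcome, then for every outcome its Hessian has all eigenvalues at least $1/(2M)$, and Theorem 5.3 applies. Each intersection is thus shy, and so is their union over $M=1,2,\dots$ □

Two questions remain open for $n\ge6$. The first is whether (5.1) can be replaced by a $C^\infty$ or polynomial perturbation. The second is whether the dimension $n-2$ in Theorem 4.1 can be raised on some open set of objectives.
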